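\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\viol}{\operatorname{viol}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\eopt}{\varepsilon^{*}}
\newcommand{\efix}{\varepsilon^{\mathrm{fix}}}
\newcommand{\trim}{\textsf{TrimTwice}}

\begin{document}

\title{Three Individuals Determine the Unfairness of\\ Task-Competitive Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dwork and Ilvento showed that two individually fair classifiers can become unfair when they compete for a single slot. We determine exactly which similarity metrics force this to happen, and by how much. For any number $k$ of tasks, there are fair classifiers that defeat all tie-breaking functions simultaneously if and only if two of the metrics \emph{cross} on some three individuals. For two tasks and every pair of metrics, the unavoidable violation lies between $\Gamma/2$ and $43\Gamma$, where $\Gamma$ is an explicit maximum over triples. For $k$ tasks it lies between $\gamma^2/2$ and $\gamma$, where $\gamma$ is a second three-point parameter; these bounds are independent of $k$ and of the size of the universe, and both are sharp. We also determine, up to a constant, the violation for two tasks when ties are broken without knowledge of the classifiers. Finally, we give an exactly fair mechanism that improves the $1/k$ allocation guarantee of \textsf{RandomizeThenClassify} to $1/\omega$, where $\omega$ is the largest number of pairwise crossing tasks.
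\end{abstract}

\section{Introduction}

An advertising platform rarely serves one advertiser at a time. A recruiter and a retailer may both bid for the same user, and with one slot available, one of them must lose. Suppose that each bids in an \emph{individually fair} way \cite{DHPRZ}, so that users who are close in the similarity metric for its task receive bids with close probabilities. The ads that users actually see can still be unfair, because equally qualified job seekers need not be equally attractive to the retailer.

This phenomenon was identified by Dwork and Ilvento \cite{DI}. Their main theorem on \emph{task-competitive composition} asserts that any two tasks with nontrivial metrics admit fair classifiers whose composition is unfair, whatever the tie-breaking function. The theorem does not say how large the violation is. Moreover, its proof chooses the classifiers \emph{after} the tie-breaking function. It therefore leaves open whether a platform that knows the classifiers can restore fairness by adjusting, user by user, how ties are broken.

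In this work we answer both questions for arbitrary metrics. The answer depends on a configuration of three people. Two metrics $\D,\D'$ \emph{cross} at $(u,v,w)$ if both of the \emph{gaps}
\[
g=\D(v,w)-\D(v,u),\qquad g'=\D'(v,w)-\D'(w,u)
\]
are positive. In our example, $u$ resembles $v$ as a job candidate more than $w$ does, and resembles $w$ as a shopper more than $v$ does. Let $\Gamma$ be the largest product $gg'$, and $\gamma$ the largest value of $\min(g,g')$, over all crossings. Let $\eopt$ be the largest additive violation that one set of fair classifiers can force on all tie-breaking functions.

\paragraph{Two Competing Tasks} (Section~\ref{sec:two}).
Our main theorem shows that, for every pair of metrics,
\[
\Gamma/2\;\le\;\eopt\;\le\;43\,\Gamma .
\]
The lower bound is a quantitative form of the Dwork--Ilvento theorem with the stronger order of quantifiers. The upper bound, which is the harder direction, says that no configuration of any size is more than a constant factor worse than the worst triple. We also give a constant-factor formula for the order of quantifiers used in the proof in \cite{DI}. It shows that nontriviality of the metrics is not quite the right hypothesis in either order.

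\paragraph{Many Competing Tasks} (Section~\ref{sec:many}).
For any number $k$ of tasks we construct efficient tie-breaking functions which prove
\[
\gamma^2/2\;\le\;\Gamma/2\;\le\;\eopt\;\le\;\min\Bigl\{\gamma,\ \tfrac{k-1}{2}\,\Gamma\ln(e/\Gamma)\Bigr\}.
\]
In particular, ties can always be broken with perfect fairness if and only if no two metrics cross. Neither $\gamma^2/2$ nor $\gamma$ can be improved as a function of $\gamma$.

\paragraph{Exactly Fair Composition} (Section~\ref{sec:exact}).
A platform that may leave the slot empty can always be exactly fair. The mechanism \textsf{RandomizeThenClassify} \cite{DI} achieves this by consulting one random task, and is guaranteed to keep a $1/k$ fraction of the allocation. We keep a $1/\omega$ fraction, where $\omega$ is the largest number of pairwise crossing tasks. This is optimal as a function of $\omega$.

\paragraph{Implications of Our Results.}
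Whether a collection of tasks can safely share a slot can be decided before any classifier is trained, by examining two metrics and three individuals at a time. Pairs of individuals would not suffice: although every fairness constraint concerns a pair, no pair by itself defeats all tie-breaking functions. On the other hand, crossings are typical. A single triple with three distinct distances in each of two metrics already contains one.

\subsection{Related Work}

Individual fairness is due to Dwork \emph{et al.} \cite{DHPRZ}. The model we study, and the result closest to ours, are those of Dwork and Ilvento \cite{DI}, who also ask for fair mechanisms with better allocation.

Later work on ad auctions studies the welfare cost of fairness. Chawla, Ilvento and Jagadeesan \cite{CIJ}, Chawla and Jagadeesan \cite{CJ}, and Chawla, Rezvan and Sauerberg \cite{CRS} give fair auctions for users who receive multiplicatively similar bids from all advertisers. For tasks with different metrics, \cite{CIJ} observes that a ``jack of all trades'' makes multiple task fairness expensive, and turns to envy-freeness instead. Our tight examples are scaled versions of this instance. Kim \emph{et al.} \cite{KKRY} also relax the definition using preferences. Other forms of composition have been studied for pipelines \cite{DIJ}, cohort selection \cite{BLNSU}, conjunctions and disjunctions under multiplicative fairness \cite{Mosse}, and competing firms under Equal Opportunity \cite{GST}. To our knowledge, no earlier work characterizes the metrics that admit fair tie-breaking or determines the violation for given metrics.

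Several of our tools are classical. Alternating sequences of points, often called lightning bolts, go back to Diliberto and Straus \cite{DS} in the approximation of a function by a sum of two simpler ones. Our analysis of such sequences is an amortization in the spirit of path compression \cite{Tarjan}. The mechanism of Section~\ref{sec:many} uses McShane's extension formula \cite{McShane} and shared random thresholds, as in the rounding of Kleinberg and Tardos \cite{KT}. Its two opposite passes resemble the construction of a quasi-kernel in a digraph \cite{CL}.

\section{Preliminary Definitions and Assumptions}

\subsection{General Terminology}

The universe $U$ is finite, and there are $k\ge2$ tasks. Task $i$ has a metric $\D_i:U\times U\to[0,1]$. As in \cite{DI}, distinct individuals may be at distance zero, and a metric is \emph{nontrivial} if it takes a value in $(0,1)$. The classifier for task $i$ outputs $1$ on $u$, or \emph{bids} on $u$, with probability $p_i(u)$. Different classifiers use independent randomness. With two tasks $T,T'$ we write $\D,\D'$ and $p,p'$. We put $z^+=\max(z,0)$.

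\begin{definition}[Individual Fairness \cite{DHPRZ}]
A function $f:U\to[0,1]$ is \emph{fair for task $i$} if $|f(u)-f(v)|\le\D_i(u,v)$ for all $u,v\in U$. The classifier for task $i$ is fair if $p_i$ is.
\end{definition}

\subsection{Task-Competitive Composition}

\begin{definition}[Tie-breaking and Multiple Task Fairness \cite{DI}]
A \emph{tie-breaking function} $\B$ is a randomized rule which, given an individual and the set of tasks bidding on her, awards the slot to one of those tasks if the set is nonempty. For classifiers $\C$, let $x_i(u)$ be the probability that task $i$ wins the slot of $u$. The system satisfies \emph{multiple task fairness} if each $x_i$ is fair for task $i$.
\end{definition}

\begin{definition}[Violation]
Let $\viol(\C,\B)=\max_{i,u,v}\bigl(x_i(v)-x_i(u)-\D_i(u,v)\bigr)\ge0$, and define
\[
\eopt=\sup_{\C}\inf_{\B}\viol(\C,\B),\qquad \efix=\inf_{\B}\sup_{\C}\viol(\C,\B),
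\]
where $\C$ ranges over tuples of fair classifiers.
\end{definition}

Both quantities depend only on the metrics, and $\eopt\le\efix$.

\subsection{Crossings}

\begin{definition}[Crossing]
Tasks $i\ne j$ \emph{cross} at $(u,v,w)$ if the gaps $g=\D_i(v,w)-\D_i(v,u)$ and $g'=\D_j(v,w)-\D_j(w,u)$ are both positive. Define $\Gamma=\max gg'$ and $\gamma=\max\min(g,g')$, with maxima over all crossings of all pairs of tasks. If there is no crossing, $\Gamma=\gamma=0$.
\end{definition}

Exchanging $(i,v)$ with $(j,w)$ exchanges the gaps, so crossing is a symmetric relation on tasks. Note also that $\gamma^2\le\Gamma\le\gamma$.

\section{Two-Task Composition}\label{sec:two}

\subsection{Tie-Breaking Fixed in Advance}

We start with the simpler setting, in which the platform moves first. Define
\[
\nu(u)=\max_v\,(1-\D(u,v))\,\D'(u,v),\qquad
\nu'(u)=\max_v\,(1-\D'(u,v))\,\D(u,v),
\]
and $\mu=\max_u\min(\nu(u),\nu'(u))$. Informally, $\nu(u)$ and $\nu'(u)$ measure the harm of resolving ties at $u$ against $T$ and against $T'$. The lower bound below is an optimized form of the calculation in \cite{DI}.

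\begin{theorem}\label{thm:fixed}
For any two tasks, $\mu/2\le\efix\le25\mu$.
\end{theorem}

\begin{proof}
Fix $\B$ and let $u$ attain $\mu$. One of the tasks, say $T$, loses a tie at $u$ with probability at least $1/2$. Let $v$ attain $\nu(u)$, and take $p=1-\D(v,\cdot)$ and $p'=\D'(v,\cdot)$. Then $x(v)=1$ and $x(u)\le(1-\D(u,v))(1-\D'(u,v)/2)$. The violation is at least $\nu(u)/2\ge\mu/2$.

For the upper bound we may assume $\mu<1/25$. Join two individuals if at least one of their two distances is below $1-20\mu$. An unjoined pair has violation at most $20\mu$ under any rule. Next, suppose that $T'$ wins all ties at two individuals $u,v$ with distances $d,d'$. On this pair $x'=p'$ is fair, while
\[
x(v)-x(u)\le p(v)(1-p'(v))-(p(v)-d)^+(1-p'(v)-d')^+\le d+(1-d)d'\le d+\nu(u).
\]
So it suffices to show that on each connected component, either $\nu\le25\mu$ throughout or $\nu'\le25\mu$ throughout. We then prefer $T'$ on components of the first kind and $T$ on the rest.

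We use two facts. First, $|\nu(u)-\nu(v)|\le\D(u,v)+\D'(u,v)$. Second, for $d,d'\in[0,1]$ and $h<1/4$,
\begin{equation}\label{eq:corner}
(1-d)d'\le h\ \text{ and }\ (1-d')d\le h
\quad\Longrightarrow\quad d,d'\le2h\ \text{ or }\ d,d'\ge1-2h .
\end{equation}
Indeed, $d\le1/2$ gives $d'\le2h<1/2$ and then $d\le2h$. If $d>1/2$, apply this to $(1-d,1-d')$.

Suppose that a component contains $u$ with $\nu(u),\nu'(u)\le5\mu$. By \eqref{eq:corner}, each individual is either within $10\mu$ of $u$ in both metrics, or at distance at least $1-10\mu$ in both. No individual of the first kind is joined to one of the second. Hence $\nu\le5\mu+20\mu$ on the component.

Otherwise, at every member of the component one of $\nu,\nu'$ is at most $\mu$ and the other exceeds $5\mu$. If the smaller one is not the same throughout, some joined pair has $\nu(u)>5\mu$, $\nu'(u)\le\mu$ and $\nu(v)\le\mu$. By \eqref{eq:corner} with $h=\mu$, both distances between $u$ and $v$ are at most $2\mu$. Then $\nu(u)\le5\mu$, a contradiction.
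\end{proof}

If some pair has \emph{both} distances in $(0,1)$, then $\mu>0$, and we recover the conclusion proved in \cite{DI}. The hypothesis printed there, that each metric is nontrivial, is slightly too weak. On $U=\{1,2,3,4\}$, let all distances between distinct individuals be $1$, except that $\D(1,2)=\D'(3,4)=1/2$. Both metrics are nontrivial, yet preferring $T$ on $\{1,2\}$ and $T'$ on $\{3,4\}$ is fair for all fair classifiers.

\subsection{Tie-Breaking Adapted to the Classifiers}

We now let the platform see the classifiers before it chooses $\B$. A crossing defeats it nonetheless.

\begin{lemma}\label{lem:lower}
For any number of tasks, there are fair classifiers $\C$ with $\viol(\C,\B)\ge\Gamma/2$ for every $\B$.
\end{lemma}

\begin{proof}
Assume $\Gamma>0$, and let $i,j$ cross at $(u,v,w)$ with $gg'=\Gamma$. Take
\[
p_i(z)=\bigl(\D_i(v,w)-\D_i(v,z)\bigr)^+,\qquad p_j(z)=\bigl(\D_j(v,w)-\D_j(w,z)\bigr)^+,
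\]
and let the other tasks never bid. These classifiers are fair, with $p_i(u)=g$ and $p_j(u)=g'$. Let $\B$ have violation $\varepsilon$. As $p_j(v)=0$, we have $x_i(v)=p_i(v)=\D_i(v,w)$, and so $x_i(u)\ge g-\varepsilon$. Likewise $x_j(u)\ge g'-\varepsilon$. But $x_i(u)+x_j(u)=g+g'-gg'$, so $\varepsilon\ge gg'/2$.
\end{proof}

Intuitively, nobody competes for $v$ or $w$, so the platform has no influence there. Each of them sets a floor on what $u$ must receive, and one slot cannot meet both floors. Larger configurations can be dangerous too, since a concession at one individual forces a concession at a similar one, and so on. Our main theorem shows that such chains cost only a constant factor more.

\begin{theorem}\label{thm:two}
For any two tasks, $\Gamma/2\le\eopt\le43\,\Gamma$.
\end{theorem}

Fix fair $p,p'$, and let $m(u)=p(u)p'(u)$ be the probability of a tie at $u$. The chains are controlled by the following lemma, which we prove in Section~\ref{sec:sequences}.

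\begin{lemma}\label{lem:sequence}
Let $n\ge0$ and let $v_0,u_1,v_1,\dots,u_n,v_n$ be individuals, not necessarily distinct. Put $\alpha_c=p(v_{c-1})-\D(v_{c-1},u_c)$ and $\beta_c=p'(v_c)-\D'(v_c,u_c)$. Then
\[
\sum_{c=1}^n\alpha_c^+\beta_c^+-\sum_{c=0}^n m(v_c)\le85\,n\,\Gamma .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, put $\eta=85\Gamma$ and define the slacks
\[
\delta(v,u)=p(u)-p(v)+\D(u,v),\qquad \delta'(v,u)=p'(u)-p'(v)+\D'(u,v).
\]
They are nonnegative, vanish when $u=v$, and satisfy the triangle inequality. Give a sequence $\pi=(v_0,u_1,\dots,v_n)$ the weight
\[
W(\pi)=\sum_{c=0}^n m(v_c)+\sum_{c=1}^n\bigl(\delta(v_{c-1},u_c)+\delta'(v_c,u_c)-m(u_c)+\eta\bigr).
\]
Since $\alpha_c^+\le p(u_c)\le1$ and $\beta_c^+\le p'(u_c)\le1$,
\[
m(u_c)-\alpha_c^+\beta_c^+\le(p(u_c)-\alpha_c^+)+(p'(u_c)-\beta_c^+)\le\delta(v_{c-1},u_c)+\delta'(v_c,u_c).
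\]
Lemma~\ref{lem:sequence} therefore gives $W(\pi)\ge0$. Define
\[
Y(u)=\inf_\pi\bigl(W(\pi)+\delta(v_n,u)\bigr),\qquad
Y'(u)=\min_w\bigl(m(w)-Y(w)+\delta'(w,u)\bigr),
\]
where the infimum is over sequences of all lengths. The one-term sequence $(u)$ shows that $0\le Y(u)\le m(u)$, and hence $Y'\ge0$. Taking $w=u$ gives $Y+Y'\le m$. Appending $u,w$ to a sequence gives
\[
Y(w)\le Y(u)+\delta'(w,u)-m(u)+\eta+m(w),
\]
so that $Y+Y'\ge m-\eta$. Finally, the triangle inequality gives $Y(u)\le Y(v)+\delta(v,u)$ and $Y'(u)\le Y'(v)+\delta'(v,u)$.

Let $\xi=(m-Y-Y')/2$, which lies in $[0,\eta/2]$. The functions $y=Y+\xi$ and $y'=Y'+\xi$ are nonnegative and sum to $m$. Resolve a tie at $u$ against $T$ with probability $y(u)/m(u)$, arbitrarily if $m(u)=0$. Then $x=p-y$ and $x'=p'-y'$, and
\[
x(v)-x(u)\le p(v)-p(u)+\delta(v,u)+\eta/2=\D(u,v)+\eta/2 .
\]
The same holds for $T'$, and $\eta/2\le43\Gamma$.
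\end{proof}

\subsection{Alternating Sequences}\label{sec:sequences}

It remains to prove Lemma~\ref{lem:sequence}. We write its left side as an integral over a falling threshold, and cover the part of the sequence above the threshold by \emph{links}. A link at height $s$ above the threshold costs at most $\Gamma/s$. Keeping the same links throughout would lose a logarithmic factor. However, an expensive link reveals a shortcut that becomes usable a little later. We take these shortcuts at random times, so that each link has constant expected cost.

\begin{proof}[Proof of Lemma~\ref{lem:sequence}]
Assume $n\ge1$. Intervals $(a,b]$ below are intervals of integers. Put $d_c=\D(v_{c-1},u_c)$ and
\[
H(a,b)=\D(v_a,v_b)-\sum_{c\in(a,b]}d_c .
\]

\emph{Step 1: runs.}
At time $\tau\in[0,1]$, call $c\in\{1,\dots,n\}$ \emph{active} if $\alpha_c>0$ and $\beta_c>1-\tau$. A \emph{run} is a maximal interval $(a,b]$ of active indices. It is \emph{open} if $p'(v_a)\le1-\tau$. The left side of the lemma equals
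\[
X=\int_0^1\Bigl(\sum_{c\text{ active}}\alpha_c-\sum_{c:\,p'(v_c)>1-\tau}p(v_c)\Bigr)d\tau .
\]
Every active $c$ occurs in the second sum, because $p'(v_c)\ge\beta_c$. For a run $(a,b]$,
\[
\sum_{c\in(a,b]}(\alpha_c-p(v_c))=p(v_a)-p(v_b)-\sum_{c\in(a,b]}d_c\le\min\{p(v_a),H(a,b)\}.
\]
If the run is not open, the second sum also contains $p(v_a)$. The sets $\{a,\dots,b\}$ for different runs are disjoint, so
\begin{equation}\label{eq:runs}
X\le\int_0^1\sum_{(a,b]\text{ open at }\tau}H(a,b)\,d\tau .
\end{equation}

\emph{Step 2: links.}
A \emph{link} $L$ consists of a nonempty interval $(i,j]$ and an anchor $z\in U$. It is either \emph{elementary}, with $i=j-1$ and $z=u_j$, or \emph{compound}, with $z=v_i$. For $a\le i$, define
\[
\ell(L)=p'(v_j)-\D'(v_j,z),\qquad R(a,L)=\D'(v_a,v_j)-\D'(v_j,z).
\]
Fairness of $p'$ gives $R(a,L)\ge\ell(L)-p'(v_a)$. If $R(a,L)>0$, the definition of $\Gamma$ applied to $(z,v_a,v_j)$ gives $\D(v_a,v_j)-\D(v_a,z)\le\Gamma/R(a,L)$. For both kinds of link, $\D(v_a,z)\le\D(v_a,v_i)+\sum_{c\in(i,j]}d_c$. Therefore
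\begin{equation}\label{eq:link}
H(a,j)-H(a,i)\le\Gamma/R(a,L)\qquad\text{whenever }R(a,L)>0 .
\end{equation}

\emph{Step 3: a random forest of links.}
There are finitely many numbers $R(a,L)$. Let $\rho_0$ be the least positive one, or $1$ if none is positive. Take a Poisson process of points $(\tau,\rho)\in[0,1]\times[\rho_0,\infty)$ with intensity $\rho^{-2}\,d\tau\,d\rho$. It has finitely many points almost surely. For $R\ge\rho_0$, points with $\rho\ge R$ arrive at rate $1/R$. As time increases, we create links by two rules.
\begin{enumerate}
\item When an index $c$ becomes active, the elementary link on $(c-1,c]$ is born. It is \emph{live} and \emph{ready} at once.
\item At a point $(\tau,\rho)$, do the following in each open run $(a,b]$. Find its rightmost live and ready link $L$ with $R(a,L)\le\rho$. If there is one, and it ends at $j$, then all live links in $(a,j]$ die and become the children of a new compound link on $(a,j]$. The new link is live at once, but becomes ready only at time $\tau+2\rho$.
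\end{enumerate}
Readiness depends only on the time, and is not affected by death. The live links always partition the active indices. Since runs only grow and merge, each link always lies within one run.

We claim that a link $L$ which is ready at time $\tau$ and has age $s$ satisfies $\ell(L)-(1-\tau)\ge s/2$. For an elementary link the left side equals $s$. Suppose that $L$ was created at the point $(\tau_0,\rho)$ from the ready link $L_0$. By induction, $\ell(L)=\ell(L_0)-R(a,L_0)\ge1-\tau_0-\rho$. Readiness means $s\ge2\rho$, so $\ell(L)-(1-\tau)\ge s-\rho\ge s/2$. This proves the claim. Consequently,
\begin{equation}\label{eq:age}
R(a,L)\ge s/2\quad\text{for every ready link $L$ of age $s$ in an open run $(a,b]$.}
\end{equation}
We ignore the finitely many times at which an elementary link has age zero; almost surely no point arrives then. At all other times $R(a,L)$ in \eqref{eq:age} is positive, and so at least $\rho_0$.

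At most $3n$ links are ever born. There are at most $n$ elementary links, and they are the leaves of the forest, so fewer than $n$ links have two or more children. Suppose that a link on $(a,j]$ has a single child $L_0$. Then $L_0$ also has interval $(a,j]$, and $R(a,L_0)>0$. A compound link on $(a,j]$ has $R(a,\cdot)=0$, so $L_0$ is elementary. Thus at most $n$ links have a single child.

\emph{Step 4: charging.}
For a link $L$ and an age $s>0$, set $\lambda_L(s)=1/R(a,L)$ if at that age the time is at most $1$, and $L$ is ready and lies in an open run $(a,b]$. Otherwise set $\lambda_L(s)=0$. Say that $L$ is \emph{in use} if it is ready, and either it is live or its parent is not yet ready. Define
\[
\operatorname{cost}(L)=\int_0^\infty\lambda_L(s)\,\mathbf 1[L\text{ is in use at age }s]\,ds .
\]
At any time, start from the live links of an open run and repeatedly replace each link that is not ready by its children. Elementary links are ready, so this ends with a partition of the run into links in use. Summing \eqref{eq:link} along this partition and applying \eqref{eq:runs}, we obtain, almost surely,
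\begin{equation}\label{eq:charge}
X\le\Gamma\sum_L\operatorname{cost}(L).
\end{equation}

\emph{Step 5: the expected cost of a link.}
List the links in order of birth, with simultaneous births from left to right. Consider one position in this list, and condition on the history up to and including the birth of its link $L$. Later points still form a Poisson process with the same intensity. The runs are not random, so $\lambda=\lambda_L$ is now a fixed step function. Put $\Lambda(s)=\int_0^s\lambda$.

If $L$ is live at an age $\sigma$ with $\lambda(\sigma)>0$, then any point arriving at that age with $\rho\ge1/\lambda(\sigma)$ kills it. Such points arrive at rate $\lambda(\sigma)$. Hence $L$ is live at age $s$ with probability at most $e^{-\Lambda(s)}$.

If $L$ is in use at age $s$, then either it was live at age $s/2$, or it was killed at an age $\sigma\le s/2$ by a point with $\sigma+2\rho>s$. In the second case $\rho>s/4$. These points arrive at rate at most $4/s$, independently of the past. Thus
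\[
\Pr[L\text{ is in use at age }s]\le e^{-\Lambda(s/2)}+\frac4s\int_0^{s/2}e^{-\Lambda(\sigma)}\,d\sigma .
\]
By \eqref{eq:age}, $\lambda(s)\le2/s$. So for $0<\sigma\le s$ we have $\Lambda(s)-\Lambda(\sigma)\le2\ln(s/\sigma)$, and
\[
e^{-\Lambda(\sigma)}\le e^{-\Lambda(\sigma)/4}\le e^{-\Lambda(s)/4}\sqrt{s/\sigma}.
\]
The probability above is therefore at most $(\sqrt2+4\sqrt2)\,e^{-\Lambda(s)/4}$, which gives
\[
\mathbb E[\operatorname{cost}(L)]\le5\sqrt2\int_0^\infty\lambda(s)\,e^{-\Lambda(s)/4}\,ds\le20\sqrt2 .
\]
The list has at most $3n$ positions. Taking expectations in \eqref{eq:charge} yields $X\le60\sqrt2\,n\Gamma\le85n\Gamma$.
\end{proof}

\section{Multiple-Task Composition}\label{sec:many}

With three or more tasks, a tie-breaking function is no longer described by one number per individual, and the argument of Section~\ref{sec:two} does not apply. One might also expect new obstructions involving many tasks at once. We give an explicit mechanism which shows that crossings remain the only obstruction.

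\subsection{Trimming the Classifiers}

Let $t$ be uniform in $[0,1]^k$, and think of task $i$ as bidding on $u$ when $p_i(u)>t_i$. A tie-breaking function can generate such a $t$ from the actual bids on $u$. It draws each $t_i$ independently, uniformly from $[0,p_i(u))$ if task $i$ has bid and from $[p_i(u),1]$ otherwise. (Bid patterns of probability zero are handled arbitrarily.) Therefore any rule that maps $(u,t)$ to a task with $p_i(u)>t_i$, whenever one exists, defines a tie-breaking function. Fairness concerns only marginal probabilities, so in the analysis we may use the same $t$ for all individuals.

For $A\subseteq U$ and a function $f$ that is fair for task $i$, let
\[
\ext_i(f,A)(u)=\max\bigl(\{0\}\cup\{f(v)-\D_i(v,u):v\in A\}\bigr).
\]
This function is fair for task $i$, is at most $f$, agrees with $f$ on $A$, and is nondecreasing in $A$. Algorithm~\ref{alg:trim} uses it twice. Each task first withdraws, as far as fairness permits, from individuals covered by later tasks. It then withdraws from those still covered by earlier tasks. The running time is $O(k|U|^2)$.

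\begin{algorithm}[ht]
\caption{\trim}\label{alg:trim}
\begin{algorithmic}
\STATE \textbf{Input:} metrics $\D_1,\dots,\D_k$, fair functions $p_1,\dots,p_k$, thresholds $t\in[0,1]^k$
\FOR{$i=1,\dots,k$}
\STATE $A_i\leftarrow\{v: p_l(v)\le t_l\text{ for all }l>i\}$, \quad $q_i\leftarrow\ext_i(p_i,A_i)$
\ENDFOR
\FOR{$i=1,\dots,k$}
\STATE $Z_i\leftarrow\{w: q_l(w)\le t_l\text{ for all }l<i\}$, \quad $r_i\leftarrow\ext_i(q_i,Z_i)$
\ENDFOR
\STATE \textbf{return} $q_1,\dots,q_k$ and $r_1,\dots,r_k$
\end{algorithmic}
\end{algorithm}

For every $t$, the functions $r_i\le q_i\le p_i$ are fair for task $i$. We call $r_i(u)-t_i$ the \emph{margin} of task $i$ at $u$.

\begin{lemma}\label{lem:trim}
The margins produced by \trim{} have the following properties at every $u\in U$.
\begin{enumerate}
\item[(a)] A task with positive margin bids on $u$. If any task bids on $u$, some margin is positive.
\item[(b)] If two tasks have positive margins, they have a crossing whose gaps are at least the respective margins.
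\item[(c)] Each margin lies in any given interval of length $h$ with probability at most $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first statement follows from $r_i\le p_i$. If $i$ is the last task with $p_i(u)>t_i$, then $u\in A_i$, so $q_i(u)>t_i$. Now let $j$ be the first task with $q_j(u)>t_j$. Then $u\in Z_j$, so $r_j(u)>t_j$.

(b) Let the tasks be $i<j$. As $q_i(u)$ and $r_j(u)$ are positive, there are $v\in A_i$ and $w\in Z_j$ with
\[
q_i(u)=p_i(v)-\D_i(v,u),\qquad r_j(u)=q_j(w)-\D_j(w,u).
\]
Since $w\in Z_j$, we have $p_i(v)-\D_i(v,w)\le q_i(w)\le t_i$. Hence
\[
\D_i(v,w)-\D_i(v,u)\ge q_i(u)-t_i\ge r_i(u)-t_i .
\]
Since $v\in A_i$, we have $q_j(w)-\D_j(v,w)\le q_j(v)\le p_j(v)\le t_j$. Hence
\[
\D_j(v,w)-\D_j(w,u)\ge r_j(u)-t_j .
\]

(c) Fix all thresholds except $t_j$, and increase $t_j$. The function $q_j$ does not change. For $l<j$ the set $A_l$ can only grow, so $q_l$ can only increase, and $Z_j$ can only shrink. Thus $r_j(u)$ is nonincreasing in $t_j$. The values of $t_j$ for which $r_j(u)-t_j$ lies in the given interval therefore form a set of diameter at most $h$.
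\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{thm:many}
For any $k$ tasks,
\[
\gamma^2/2\le\Gamma/2\le\eopt\le\min\Bigl\{\gamma,\ \tfrac{k-1}{2}\,\Gamma\ln(e/\Gamma)\Bigr\},
\]
where $\Gamma\ln(e/\Gamma)=0$ if $\Gamma=0$. In particular, there are fair classifiers that violate multiple task fairness under every tie-breaking function if and only if two of the tasks cross.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}.

For the bound $\gamma$, award the slot to the task with the largest margin if that margin is positive, resolving equalities by index. By Lemma~\ref{lem:trim}(a) this is a tie-breaking function. Fix $j,u,w$ and let $d=\D_j(u,w)$. If the margin of $j$ at $w$ exceeds $d+\gamma$, its margin at $u$ exceeds $\gamma$. By (b), every other margin at $u$ is then at most $\gamma$, so $j$ wins at $u$. Using (c),
\[
x_j(w)-x_j(u)\le\Pr[\,j\text{ wins at $w$ but not at }u\,]\le\Pr[\,0<r_j(w)-t_j\le d+\gamma\,]\le d+\gamma .
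\]

For the other bound, award the slot to the first task $i$ with $q_i(u)>t_i$. The proof of (a) shows that this too is a tie-breaking function. Put $s=q_j(w)-t_j-d$. As $q_j$ depends only on $t_{j+1},\dots,t_k$, the variable $s$ has density at most $1$, and $s\le1$. Suppose that $j$ wins at $w$ but not at $u$. Then $s>-d$, and the event $-d<s\le0$ has probability at most $d$. If $s>0$, then $q_j(u)>t_j$, so the winner at $u$ is some $i<j$, and
\begin{equation}\label{eq:between}
q_i(w)\le t_i<q_i(u).
\end{equation}

Fix $i<j$ and condition on $t_{i+1},\dots,t_k$, which determine $q_i$ and $s$. Suppose that $s>0$ and $q_i(u)>q_i(w)$, and choose $v\in A_i$ with $q_i(u)=p_i(v)-\D_i(v,u)$. From $q_i(w)\ge p_i(v)-\D_i(v,w)$ and $q_j(v)\le p_j(v)\le t_j$ we get
\[
\D_i(v,w)-\D_i(v,u)\ge q_i(u)-q_i(w),\qquad \D_j(v,w)-\D_j(w,u)\ge s .
\]
So $q_i(u)-q_i(w)\le\Gamma/s$, and \eqref{eq:between} has conditional probability at most $\min(1,\Gamma/s)$. Integrating over $s\in(0,1]$ and summing over $i<j$ gives
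\[
x_j(w)-x_j(u)\le d+(j-1)\,\Gamma\ln(e/\Gamma).
\]
With the order of the tasks reversed, $j-1$ becomes $k-j$. Choosing one of the two orders uniformly at random proves the bound.
\end{proof}

\begin{corollary}
The following hold for any number of tasks.
\begin{enumerate}
\item If $|U|\le2$, then $\eopt=0$.
\item If all tasks share one metric, then $\eopt=0$ if and only if it is an ultrametric.
\item If some three individuals form a triangle with three distinct side lengths in each of two metrics, then $\eopt>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The individuals in a crossing are distinct, which gives the first statement. For a shared metric, a crossing is a triple with $\D(v,w)>\max(\D(v,u),\D(w,u))$, which gives the second. For the third, we need a side $vw$ of the triangle such that one remaining side is shorter in $\D$ and the other is shorter in $\D'$. If the two metrics have different shortest sides, take the third side. If they have the same shortest side, take the longest side in $\D$.
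\end{proof}

\subsection{Tightness}

The next example scales the jack of all trades of \cite{CIJ}. For $0<h\le1$, let $U=\{u,v_1,\dots,v_k\}$ and $S_i=\{u,v_i\}$. Let $\D_i(z,z')=h$ if exactly one of $z,z'$ is in $S_i$, and $0$ otherwise. Tasks $i$ and $j$ cross at $(u,v_i,v_j)$ with both gaps equal to $h$, so $\gamma=h$ and $\Gamma=h^2$.

\begin{proposition}\label{prop:star}
For these metrics, $\eopt\ge h-\bigl(1-(1-h)^k\bigr)/k$. If $k=2$, then $\eopt=h^2/2$.
\end{proposition}

\begin{proof}
Let $p_i=h$ on $S_i$ and $0$ elsewhere. Then $x_i(v_i)=h$ and $\D_i(u,v_i)=0$ for all $i$, whereas $\sum_ix_i(u)=1-(1-h)^k$. This proves the lower bound, which is $h^2/2$ for $k=2$.

Now let $k=2$, and write any fair classifiers as $p=c+f$ and $p'=c'+f'$, where $c,c'$ are their minimum values and $0\le f,f'\le h$. Split the tie probability $pp'$ into the losses $y=c'f+(cc'+ff')/2$ and $y'=cf'+(cc'+ff')/2$. Then
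\[
x=p-y=c-cc'/2+f\,(1-c'-f'/2).
\]
The last factor lies in $[0,1]$ and varies by at most $h/2$, so the violation for $T$ is at most $h^2/2$. The same holds for $T'$.
\end{proof}

Thus the lower bounds $\Gamma/2$ and $\gamma^2/2$ are attained for every value of the parameters. Letting $k\to\infty$ shows that the upper bound $\gamma$ is also sharp for every $\gamma$. Letting $h\to0$ instead gives $\eopt\ge(\frac{k-1}{2}-o(1))\Gamma$, so any bound of the form $\eopt\le C_k\Gamma$ needs $C_k\ge(k-1)/2$.

\section{Exactly Fair Composition}\label{sec:exact}

The single slot composition problem of \cite{DI} allows the platform to leave the slot empty even when there are bids. \trim{} gives a family of solutions. For $\theta\ge0$, let $\omega_\theta$ be the largest size of a set of tasks in which every two have a crossing with both gaps greater than $\theta$. Write $\omega=\omega_0$, and note that $\omega_\gamma=1$. Let $P(u)=1-\prod_i(1-p_i(u))$ be the probability that $u$ receives a bid.

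\begin{theorem}\label{thm:exact}
For any fair classifiers and any $\theta\ge0$, there is a system that awards each slot to at most one bidder, satisfies multiple task fairness exactly, and fills the slot of every $u$ with probability at least $(P(u)-k\theta)/\omega_\theta$.
\end{theorem}

\begin{proof}
Let $J(u)$ be the set of tasks whose margin at $u$ exceeds $\theta$. By Lemma~\ref{lem:trim}(a) and (b), these tasks are bidders and there are at most $\omega_\theta$ of them. Award the slot to each with probability $1/\omega_\theta$, and leave it empty with the remaining probability. By (c),
\[
\omega_\theta\,(x_i(w)-x_i(u))\le\Pr[\,\theta<r_i(w)-t_i\le\theta+\D_i(u,w)\,]\le\D_i(u,w),
\]
so the system is fair. If $u$ receives a bid but $J(u)$ is empty, some margin lies in $(0,\theta]$. By (c), this has probability at most $k\theta$.
\end{proof}

Taking $\theta=\gamma$ loses at most $k\gamma$ of the allocation. Taking $\theta=0$ keeps a $1/\omega$ fraction of it, whereas \textsf{RandomizeThenClassify} with a uniform choice of task keeps only $1/k$ when a single task bids. The fraction $1/\omega$ is optimal for every $\omega\ge2$. Take the metrics and the first classifiers of Proposition~\ref{prop:star} with $h=1$ and $\omega$ tasks, and add any number of tasks that have the zero metric and never bid. Exact fairness forces $x_i(v_i)=x_i(u)$, so the slot of some $v_i$ is filled with probability at most $1/\omega$, although $P(v_i)=1$.

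The improvement has a price in information. \trim{} needs the metrics and the acceptance probabilities on the whole universe, while \textsf{RandomizeThenClassify} needs neither.

\section{Conclusions and Future Work}

Competition for a slot can force unfairness on an informed platform exactly when two metrics cross. For two tasks, the largest crossing determines the violation up to a constant factor. For any number of tasks it determines the violation up to a square, and this is the most that $\gamma$ alone can tell us.

Several questions remain. We have not optimized the constants $43$ and $25$. For fixed $k\ge3$, we do not know whether the logarithm in Theorem~\ref{thm:many} can be removed, as Theorem~\ref{thm:two} removes it for $k=2$. It would also be useful to find the analogue of a crossing for several slots, and to learn how much of Theorem~\ref{thm:exact} survives when the platform can only sample the classifiers.

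\begin{thebibliography}{99}

\bibitem{BLNSU} K. Bairaktari, P. Langton, H. L. Nguyen, N. Smedemark-Margulies and J. Ullman. Fair and useful cohort selection. arXiv:2009.02207.

\bibitem{CIJ} S. Chawla, C. Ilvento and M. Jagadeesan. Multi-category fairness in sponsored search auctions. \emph{FAT*}, 2020. arXiv:1906.08732.

\bibitem{CJ} S. Chawla and M. Jagadeesan. Individual fairness in advertising auctions through inverse proportionality. \emph{ITCS}, 2022. arXiv:2003.13966.

\bibitem{CRS} S. Chawla, R. Rezvan and N. Sauerberg. Individually-fair auctions for multi-slot sponsored search. \emph{FORC}, 2022. arXiv:2204.04136.

\bibitem{CL} V. Chv\'atal and L. Lov\'asz. Every directed graph has a semi-kernel. In \emph{Hypergraph Seminar}, Lecture Notes in Mathematics 411, 1974.

\bibitem{DS} S. P. Diliberto and E. G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. \emph{Pacific J. Math.} 1, 1951.

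\bibitem{DHPRZ} C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel. Fairness through awareness. \emph{ITCS}, 2012.

\bibitem{DI} C. Dwork and C. Ilvento. Fairness under composition. \emph{ITCS}, 2019. References are to the full version, arXiv:1806.06122.

\bibitem{DIJ} C. Dwork, C. Ilvento and M. Jagadeesan. Individual fairness in pipelines. \emph{FORC}, 2020. arXiv:2004.05167.

\bibitem{GST} R. Gradwohl, E. Shapira and M. Tennenholtz. Fairness under competition. arXiv:2505.16291.

\bibitem{KKRY} M. P. Kim, A. Korolova, G. N. Rothblum and G. Yona. Preference-informed fairness. \emph{ITCS}, 2020. arXiv:1904.01793.

\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.

\bibitem{McShane} E. J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.

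\bibitem{Mosse} M. Moss\'e. Multiplicative metric fairness under composition. \emph{FORC}, 2023.

\bibitem{Tarjan} R. E. Tarjan. Efficiency of a good but not linear set union algorithm. \emph{J. ACM} 22, 1975.

\end{thebibliography}
\end{document}
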